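\documentclass[11pt]{article}
\usepackage{mathrsfs,amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{Assump}{Assumption}[section]
\newtheorem{exam}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Cl}{\mathscr{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ham}{\mathbb{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\Large\bf The Pontryagin-type maximum principle in fermion fields:\\ a proof without variational equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\quad
We give a short proof of the maximum principle of P.~Wang and S.~Wang for control systems driven by fermion Brownian motion in $L^p$, $2\le p<\infty$, under their boundedness and smoothness assumptions. Both adjoint processes are paired with the exact difference of two trajectories, so one Gronwall estimate replaces the two variational equations. As in the original theorem, a solution of the second-order adjoint equation is assumed to be given. We take that equation in the amended form, and in the transposition sense, of their sequel. Two examples show that the statement fails if it is read literally instead. The same argument also gives a maximum condition that needs no solution of the second-order equation.

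\section{Introduction}

Let $\Lambda(\mathscr H)$ be the anti-symmetric Fock space over $\mathscr H=L^2(\mathbb R^+)$, with vacuum $\Omega$ and creation operators $C(z)$. The fields $\Psi(z)=C(z)+C(\bar z)^*$ generate a von Neumann algebra $\Cl$, on which $m(\cdot)=\langle\Omega,\cdot\,\Omega\rangle_{\Lambda(\mathscr H)}$ is a faithful normal tracial state. We write $L^p(\Cl)$ for the associated noncommutative $L^p$-space and $\Cl_t$ for the subalgebra generated by the fields with $z$ supported in $[0,t]$. The fermion Brownian motion is $W(t)=\Psi(\chi_{[0,t]})$. Its stochastic calculus is due to Barnett, Streater and Wilde \cite{BSW}, and the $L^p$-theory to Pisier and Xu \cite{PX} and Carlen and Kr\'ee \cite{CK}.

Fix $T>0$, $p\in[2,\infty)$, $x_0\in L^p(\Cl_0)$ and a linear subspace $U$ of $L^p(\Cl)$. Put $U_t=U\cap L^p(\Cl_t)$, and let $\mathcal U(0,T)$ be the set of continuous $u:[0,T]\to U$ with $u(t)\in U_t$ for all $t$. The state and the cost of a control $u(\cdot)\in\mathcal U(0,T)$ are given by
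\begin{gather}
dx=D(t,x,u)\,dt+F(t,x,u)\,dW+dW\,G(t,x,u),\qquad x(0)=x_0,\label{state}\\
\mathcal J(u(\cdot))=\int_0^TL(t,x(t),u(t))\,dt+h(x(T)).
\end{gather}
\textbf{Problem (QOC).} Minimize $\mathcal J$ over $\mathcal U(0,T)$. A minimizer $\bar u(\cdot)$ and its state $\bar x(\cdot)$ form an optimal pair.

\medskip
For classical equations with controlled diffusion, Peng \cite{Peng} found a maximum principle with two adjoint processes. Infinite-dimensional versions were obtained by Du and Meng \cite{DM}, Fuhrman, Hu and Tessitore \cite{FHT}, and L\"u and Zhang \cite{LZ}. Wang and Wang \cite[Theorem 3.3]{WW1} carried Peng's method over to Problem (QOC). They approximate the perturbed state by the solutions of two variational equations, prove five estimates for these approximations, and apply three duality relations.

We work with the exact increment of the cost instead. This idea is not new. For ordinary differential equations it goes back to Rozonoer \cite{Ro}. For diffusions, Mou and Yong \cite{MY} expressed the difference of two costs through the Hamiltonian and the adjoint processes, and related estimates underlie the method of successive approximations, see Ji and Xu \cite{JX}. Recently Ma, Meng and Tang \cite{MMT} avoided expanding the state of a finite-dimensional jump diffusion by means of a smooth random field. The increment method is especially short for \eqref{state}, for the following reasons.
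\begin{itemize}
\item The grading automorphism $\Upsilon$ merges the two noise terms into one, with coefficient $\sigma=F+\Upsilon G$. Even and odd parts then play no role in the proof.
\item Changing the control on a set of measure $\eps$ changes the state by a process $\xi$ with $\|\xi\|_p=O(\sqrt\eps)$. The data are twice Fr\'echet differentiable in this same norm, so no other estimate of the state is needed.
\item The process $\xi$ is itself a test process for both adjoint equations. The first equation removes the terms of the cost that are linear in $\xi$, and the second evaluates the quadratic ones.
\end{itemize}

The statement of \cite[Theorem 3.3]{WW1} needs one correction and one definition. It assumes a solution $(P,Q)$ of an operator-valued backward equation, but the notion of solution is left to the sequel \cite{WW2}, where the position of $\Upsilon$ in two terms of the equation is also changed. We use the equation \cite[(1.4)]{WW2} and the transposition identity of \cite[Definition 3.1]{WW2}. With the equation as printed in \cite{WW1} the theorem is false (Example \ref{ex1}), and it is also false if that identity is not required (Example \ref{ex2}).

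Section \ref{pre} collects the stochastic calculus that we use. Section \ref{pmp} proves the maximum principle. Section \ref{adj}, which that proof does not use, solves the first-order adjoint equation, gives a maximum condition free of $(P,Q)$, and presents the two examples.

\section{Preliminaries}\label{pre}

Let $1/p+1/p'=1$. All Banach spaces are regarded as real, and $L^{p'}(\Cl_t)$ is identified with the dual of $L^p(\Cl_t)$ through
\[
\ip fg:=\operatorname{Re}m(f^*g).
\]
These spaces are separable. We write $\mathbb E_t$ for the conditional expectation onto $\Cl_t$. An $L^q(\Cl)$-valued process $f$ is adapted if $f(t)\in L^q(\Cl_t)$, and the subscript $\mathbb A$ marks spaces of adapted processes. The letter $K$ denotes constants that may change from line to line.

The grading $\Upsilon$ is the trace-preserving automorphism with $\Upsilon\Psi(z)=-\Psi(z)$. It is an isometric involution of each $L^q(\Cl_t)$ and preserves the pairing. For $s<t$, the increment $\Delta W=W(t)-W(s)$ is self-adjoint and satisfies \cite{BSW}
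\begin{equation}\label{car}
\mathbb E_s\Delta W=0,\qquad(\Delta W)^2=(t-s)I,\qquad \Delta W\,f=(\Upsilon f)\,\Delta W\quad\text{for }f\in L^q(\Cl_s).
\end{equation}
In particular $\int dW\,f=\int(\Upsilon f)\,dW$ and $\|f\Delta W\|_q^2=(t-s)\|f\|_q^2$.

By Ricard and Xu \cite[Corollary 3]{RX}, martingale differences $d_j$ in a noncommutative $L^q$-space satisfy $\|\sum d_j\|_q^2\ge(q-1)\sum\|d_j\|_q^2$ if $1<q\le2$, and the reverse inequality if $2\le q<\infty$. For adapted step processes this gives the known bounds (cf.\ \cite{PX,CK})
\begin{equation}\label{bg}
\Big\|\int_0^tb\,dW\Big\|_p^2\le(p-1)\int_0^t\|b\|_p^2\,ds,\qquad
(p'-1)\int_0^t\|\Phi\|_{p'}^2\,ds\le\Big\|\int_0^t\Phi\,dW\Big\|_{p'}^2 .
\end{equation}
The first extends the integral to all $b\in L^2_{\mathbb A}(0,T;L^p(\Cl))$. Let $\mathcal H^{p'}(0,T)$ be the completion of the adapted step processes in the norm $\|\int_0^T\Phi\,dW\|_{p'}$. By \cite{PX}, this is the Hardy space used in \cite{WW1}, with an equivalent norm. The second bound shows that $\|\Phi(\cdot)\|_{p'}\in L^2(0,T)$ for every $\Phi\in\mathcal H^{p'}(0,T)$. In both cases the indefinite integral is a continuous martingale.

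\begin{lem}\label{calc}
Let $dy=f\,dt+g\,dW$ and $y(0)=0$, where $f,g\in L^2_{\mathbb A}(0,T;L^p(\Cl))$.
\begin{itemize}
\item[\rm(i)] If $\|f\|_p\le K_0\|y\|_p+\alpha$ and $\|g\|_p\le K_0\|y\|_p+\beta$ for functions $\alpha,\beta\ge0$, then
\[
\sup_t\|y(t)\|_p\le K\big(\|\alpha\|_{L^1(0,T)}+\|\beta\|_{L^2(0,T)}\big),\qquad K=K(K_0,p,T).
\]
\item[\rm(ii)] If $\phi$ is adapted and $d\phi=\psi\,dt+\Phi\,dW$, with $\psi\in L^1_{\mathbb A}(0,T;L^{p'}(\Cl))$ and $\Phi\in\mathcal H^{p'}(0,T)$, then
\[
\ip{\phi(T)}{y(T)}=\int_0^T\big\{\ip\psi y+\ip\phi f+\ip\Phi g\big\}\,dt .
\]
\end{itemize}
\end{lem}
\begin{proof}
(i) By \eqref{bg}, $\|y(t)\|_p^2\le K\big(\int_0^t\|y\|_p^2\,ds+\|\alpha\|_{L^1}^2+\|\beta\|_{L^2}^2\big)$. Apply Gronwall's inequality.

(ii) Let $M(t)=\phi(0)+\int_0^t\Phi\,dW$ and $N(t)=\int_0^tg\,dW$. Then $\ip{M(T)}{N(T)}=\int_0^T\ip\Phi g\,dt$. For step processes this follows from \eqref{car} and the trace property, and \eqref{bg} allows passage to the limit. Since $f$ and $\psi$ are adapted, $\ip{M(T)}{f(t)}=\ip{M(t)}{f(t)}$ and $\ip{\psi(t)}{N(T)}=\ip{\psi(t)}{N(t)}$. The remaining term $\ip{\int_0^T\psi\,dt}{\int_0^Tf\,dt}$ is handled by ordinary integration by parts. Adding the four terms gives the formula.
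\end{proof}

\section{The Pontryagin-type Maximum Principle}\label{pmp}

The data are maps $D,F,G:[0,T]\times L^p(\Cl)\times U\to L^p(\Cl)$, $L:[0,T]\times L^p(\Cl)\times U\to\mathbb R$ and $h:L^p(\Cl_T)\to\mathbb R$.

\begin{Assump}\label{A}
\textbf{(A1)} The data are Borel measurable, and their values at $x=0$ are bounded uniformly in $(t,u)$. At time $t$, the maps $D,F,G$ send $L^p(\Cl_t)\times U_t$ into $L^p(\Cl_t)$.

\noindent\textbf{(A2)} For each $(t,u)$, the data are twice continuously Fr\'echet differentiable in $x$. Their first and second derivatives are bounded uniformly in $(t,x,u)$.
\end{Assump}

This is \cite[Assumption 3.1]{WW1}. The measurability of $D,F,G$ is tacit there. Their second derivatives are bounded as $L^p$-valued bilinear maps, as stated after \cite[(3.10)]{WW1} and used in \cite[(3.25)]{WW1}, although the display in that assumption has $L^{p'}$. No continuity in $t$ or $u$ is required.

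With $\sigma=F+\Upsilon G$, equation \eqref{state} reads $dx=D\,dt+\sigma\,dW$. It has a unique solution in $C_{\mathbb A}(0,T;L^p(\Cl))$, because by \eqref{bg} the Picard map is a contraction for the norm $\sup_te^{-\lambda t}\|x(t)\|_p$ when $\lambda$ is large.

Fix an optimal pair $(\bar x,\bar u)$. For $\varphi=D,\sigma,L$, let $\varphi_x(t)$ and $\varphi_{xx}(t)$ be the derivatives at $(t,\bar x(t),\bar u(t))$, and put
\[
\delta\varphi(t,u)=\varphi(t,\bar x(t),u)-\varphi(t,\bar x(t),\bar u(t)).
\]
This difference is bounded uniformly in $(t,u)$. The derivatives $h_x,h_{xx}$ are taken at $\bar x(T)$.

For small $\eps\in(0,1)$, let $u^\eps\in\mathcal U(0,T)$ be any control that equals $\bar u$ outside a set $E_\eps$ of measure $\eps$, and let $x^\eps$ be its state. Write $\chi=\chi_{E_\eps}$ and
\[
\xi=x^\eps-\bar x,\qquad\Delta\varphi=\varphi(t,x^\eps,u^\eps)-\varphi(t,\bar x,\bar u),\qquad\delta^\eps\varphi=\delta\varphi(t,u^\eps(t)).
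\]
Thus $d\xi=\Delta D\,dt+\Delta\sigma\,dW$ and $\xi(0)=0$. Constants do not depend on $\eps$. By the Cauchy--Schwarz inequality, every fixed $k\in L^2(0,T)$ satisfies
\begin{equation}\label{small}
\int_E|k|\,dt\le|E|^{1/2}\|k\chi_E\|_{L^2}=o\big(|E|^{1/2}\big)\qquad\text{as }|E|\to0 .
\end{equation}

\begin{lem}\label{est}
Under Assumption \ref{A}, $\sup_t\|\xi(t)\|_p\le K\sqrt\eps$. Moreover, for $\varphi=D,\sigma,L$,
\begin{equation}\label{taylor}
\big\|\Delta\varphi-\varphi_x\xi-\delta^\eps\varphi-\tfrac12\varphi_{xx}(\xi,\xi)\big\|\le K\big(\sqrt\eps\,\chi+\eps\,\omega_\eps\big),
\end{equation}
where the functions $\omega_\eps(t)$ are uniformly bounded and tend to $0$ for each $t$ as $\eps\to0$.
\end{lem}
\begin{proof}
Split
\[
\Delta\varphi=\big[\varphi(t,x^\eps,u^\eps)-\varphi(t,x^\eps,\bar u)\big]+\big[\varphi(t,x^\eps,\bar u)-\varphi(t,\bar x,\bar u)\big].
\]
Since $\varphi$ is Lipschitz in $x$, the first bracket differs from $\delta^\eps\varphi$ by at most $K\|\xi\|_p\chi$, and the second has norm at most $K\|\xi\|_p$. Hence $\|\Delta\varphi\|\le K\|\xi\|_p+K\chi$, and Lemma \ref{calc}(i) gives the bound on $\xi$. By Taylor's formula, the second bracket differs from $\varphi_x\xi+\frac12\varphi_{xx}(\xi,\xi)$ by at most $\|\xi\|_p^2\,\omega_\eps$, where
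\[
\omega_\eps(t)=\sum_{\varphi=D,\sigma,L}\int_0^1\big\|\varphi_{xx}(t,\bar x+\theta\xi,\bar u)-\varphi_{xx}(t)\big\|\,d\theta .
\]
By (A2), $\omega_\eps$ has the stated properties.
\end{proof}

The first-order adjoint equation is
\begin{equation}\label{adj1}
d\phi=-\big\{D_x^*\phi+\sigma_x^*\Phi-L_x\big\}\,dt+\Phi\,dW,\qquad\phi(T)=-h_x,
\end{equation}
for $(\phi,\Phi)\in C_{\mathbb A}(0,T;L^{p'}(\Cl))\times\mathcal H^{p'}(0,T)$. By (A1), $D_x(t)$ and $\sigma_x(t)$ leave $L^p(\Cl_t)$ invariant. Their adjoints and the gradient $L_x(t)$ are taken on this space. Given a solution, define the Hamiltonian
\[
\Ham(t,x,u)=\ip{\phi(t)}{D(t,x,u)}+\ip{\Phi(t)}{\sigma(t,x,u)}-L(t,x,u),
\]
and use $\Ham_{xx}$, $\delta\Ham$, $\delta^\eps\Ham$ as above. The formula
\[
\mathcal B(y)=\int_0^T\Ham_{xx}(t)\big(y(t),y(t)\big)\,dt-h_{xx}\big(y(T),y(T)\big)
\]
defines a bounded quadratic form on $C_{\mathbb A}(0,T;L^p(\Cl))$.

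\begin{prop}\label{incr}
Let Assumption \ref{A} hold and let $(\phi,\Phi)$ solve \eqref{adj1}. Then
\begin{equation}\label{cost}
\mathcal J(u^\eps)-\mathcal J(\bar u)=-\int_0^T\delta^\eps\Ham\,dt-\tfrac12\mathcal B(\xi)+o(\eps).
\end{equation}
\end{prop}
\begin{proof}
Taylor's formula for $h$ and Lemma \ref{calc}(ii) give, respectively,
\begin{align*}
\mathcal J(u^\eps)-\mathcal J(\bar u)&=\int_0^T\Delta L\,dt+\ip{h_x}{\xi(T)}+\tfrac12h_{xx}\big(\xi(T),\xi(T)\big)+o(\eps),\\
\int_0^T\Delta L\,dt+\ip{h_x}{\xi(T)}&=-\int_0^T\big\{\ip\phi{\Delta D-D_x\xi}+\ip\Phi{\Delta\sigma-\sigma_x\xi}-(\Delta L-L_x\xi)\big\}\,dt .
\end{align*}
By \eqref{taylor}, the expression in braces is $\delta^\eps\Ham+\frac12\Ham_{xx}(\xi,\xi)$ up to an error of at most $K(1+\|\Phi\|_{p'})(\sqrt\eps\,\chi+\eps\,\omega_\eps)$. The integral of this error is $o(\eps)$, by \eqref{small} and dominated convergence.
\end{proof}

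The second-order adjoint equation, in the form \cite[(1.4)]{WW2}, is
\begin{equation}\label{adj2}
\left\{\begin{aligned}
dP&=-\big\{D_x^*P+PD_x+\sigma_x^*P\sigma_x+\sigma_x^*Q\Upsilon+Q\Upsilon\sigma_x+\Ham_{xx}\big\}\,dt+Q\,dW,\\
P(T)&=-h_{xx}.
\end{aligned}\right.
\end{equation}
No stochastic integral is available for a general operator-valued $Q$. Following \cite{LZ,WW2}, the equation is therefore given its meaning by testing it against the solutions of
\begin{equation}\label{test}
dy=(D_xy+a)\,dt+(\sigma_xy+b)\,dW,\qquad y(0)=0 .
\end{equation}

\begin{defn}\label{transp}
Let $P(t),Q(t):L^p(\Cl_t)\to L^{p'}(\Cl)$ be bounded operators that carry measurable adapted processes to measurable processes, with $\|P(\cdot)\|\in L^\infty(0,T)$ and $\|Q(\cdot)\|\in L^2(0,T)$. The pair $(P,Q)$ is a \emph{transposition solution} of \eqref{adj2} if, for all $a,b\in L^\infty_{\mathbb A}(0,T;L^p(\Cl))$, the solution of \eqref{test} satisfies
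\begin{equation}\label{dual}
\begin{aligned}
\mathcal B(y)=\int_0^T\big\{\ip{Pb}b&+\ip{Pa}y+\ip{Py}a+\ip{Pb}{\sigma_xy}+\ip{P\sigma_xy}b\\
&+\ip{Q\Upsilon b}y+\ip{Q\Upsilon y}b\big\}\,dt .
\end{aligned}
\end{equation}
\end{defn}

This is the formal It\^o rule for $\ip{Py}y$. It asks less than \cite[Definition 3.1]{WW2}, which is stated for $p=2$ and allows two different test processes with arbitrary initial data.

\begin{thm}\label{main}
Let $p\in[2,\infty)$, let Assumption \ref{A} hold, and let $(\bar x,\bar u)$ be an optimal pair. Let $(\phi,\Phi)$ solve \eqref{adj1}, and let $(P,Q)$ be a transposition solution of \eqref{adj2}. For $u\in U_t$ put
\[
S(t,u)=\Ham(t,\bar x(t),\bar u(t))-\Ham(t,\bar x(t),u)-\tfrac12\ip{P(t)\,\delta\sigma(t,u)}{\delta\sigma(t,u)} .
\]
Then, for every $\tau\in[0,T)$ and every continuous adapted $u:[\tau,T]\to U$,
\begin{equation}\label{mp}
S(t,u(t))\ge0\qquad\text{for a.e. }t\in[\tau,T].
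\end{equation}
In particular, for each $u\in U$ we have $S(t,u)\ge0$ for a.e.\ $t$ such that $u\in U_t$.
\end{thm}
\begin{proof}
\textbf{Step 1.} The process $\xi$ solves \eqref{test} with $a=\Delta D-D_x\xi$ and $b=\Delta\sigma-\sigma_x\xi$. By Lemma \ref{est},
\begin{equation}\label{ab}
\|a\|_p+\|b\|_p\le K(\chi+\eps),\qquad\|b-\delta^\eps\sigma\|_p\le K(\sqrt\eps\,\chi+\eps).
\end{equation}
Take $y=\xi$ in \eqref{dual}. Each of the last six terms contains one factor $\xi$ and one factor $a$ or $b$, so it is bounded by $K(1+\|Q\|)\sqrt\eps\,(\chi+\eps)$. By \eqref{ab}, the same bound holds for $\ip{Pb}b-\ip{P\delta^\eps\sigma}{\delta^\eps\sigma}$. By \eqref{small}, this bound has integral $o(\eps)$. Hence $\mathcal B(\xi)=\int_0^T\ip{P\delta^\eps\sigma}{\delta^\eps\sigma}\,dt+o(\eps)$, and \eqref{cost} becomes
\begin{equation}\label{final}
0\le\mathcal J(u^\eps)-\mathcal J(\bar u)=\int_{E_\eps}S(s,u^\eps(s))\,ds+o(\eps).
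\end{equation}

\textbf{Step 2.} Let $t\in(\tau,T)$ be a Lebesgue point of $S(\cdot,u(\cdot))$, and let $E_\eps=[t,t+\eps]$. Admissible controls must be continuous, so we round off the usual spike. Choose a continuous $\theta_\eps:[0,T]\to[0,1]$ that vanishes outside $E_\eps$ and equals $1$ on $E_\eps\setminus N_\eps$, where $|N_\eps|=\eps^2$. Since $U$ is a linear space,
\begin{equation}\label{spike}
u^\eps=\bar u+\theta_\eps\,(u-\bar u)\in\mathcal U(0,T).
\end{equation}
We have $|S(s,w)|\le K(1+\|\Phi(s)\|_{p'})$ for all $w\in U_s$. By \eqref{small} with $E=N_\eps$, replacing $u^\eps$ by $u$ in the integral in \eqref{final} therefore changes it by $o(\eps)$. Dividing by $\eps$ and letting $\eps\to0$ gives \eqref{mp}. The last assertion is the case of constant $u(\cdot)$.
\end{proof}

\begin{rem}
In \cite{WW1}, $\Upsilon f$ is written $f_e-f_o$, and $\Upsilon\circ R$ is written $R^e-R^o$ for an operator $R$. Thus $F+G_e-G_o=\sigma$ and $F_e-F_o+G=\Upsilon\sigma$. Since $\Upsilon$ preserves the pairing, \eqref{adj1} is the first-order adjoint equation of \cite{WW1}, and $\Ham$ is the real part of its Hamiltonian. Likewise
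\[
\big\langle(P^e-P^o)\,\delta(F+G_e-G_o),\ \delta(F_e-F_o+G)\big\rangle=\ip{P\delta\sigma}{\delta\sigma}.
\]
So $S(t,u)\ge0$ is the inequality of \cite[Theorem 3.3]{WW1}. The argument there also treats one adapted control at a time. The condition $u\in U_t$ cannot be dropped: take $U=L^p(\Cl)$, $L=-\min\{1,\|u-\mathbb E_tu\|_p\}$ and all other data zero.
\end{rem}

\begin{rem}
A single null set of times serves for all $u\in U_t$ if the data are continuous in $u$, or if $U$ is closed. To see this, let $\{O_n\}$ be a countable base of $U$ and $\tau_n=\inf\{t:O_n\cap U_t\ne\emptyset\}$. If $t$ is not one of the $\tau_n$, then $\bigcup_{r<t}U_r$ is dense in $U_t$. In the first case it is therefore enough to apply the theorem to a countable dense subset of each $U_r$, $r$ rational.

In the second case, suppose that the product-measurable set $\{(t,u):u\in U_t,\ S(t,u)<0\}$ has a non-null projection on $[0,T]$. Since $U$ is Polish, this projection is Lebesgue measurable and carries a measurable selection $\gamma$ \cite[Theorems III.22 and III.23]{CV}. By Lusin's theorem, $\gamma$ is continuous on a compact set $Z$ of positive measure that avoids the $\tau_n$. The map $t\mapsto\overline{\{0\}\cup\bigcup_{r<t}U_r}\subset U_t$ is lower semicontinuous, with nonempty closed convex values in a Banach space. For such a map, every continuous selection over a closed set extends to $[0,T]$ \cite{Mi}. Hence $\gamma|_Z$ extends to an admissible control, contradicting \eqref{mp}.
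\end{rem}

\section{The Solutions to the Adjoint Equations}\label{adj}

The first-order equation is always solvable. This is contained in \cite[Section 4]{WW1}, and we recall the usual contraction argument for completeness.

\begin{prop}
Under Assumption \ref{A}, equation \eqref{adj1} has a unique solution in $C_{\mathbb A}(0,T;L^{p'}(\Cl))\times\mathcal H^{p'}(0,T)$.
\end{prop}
\begin{proof}
The elements $cI+\int_0^T\Phi\,dW$, with $c\in\mathbb C$ and $\Phi\in\mathcal H^{p'}(0,T)$, form a closed subspace of $L^{p'}(\Cl_T)$. It contains $I$ and all time-ordered products of increments of $W$ over disjoint intervals. These span a dense subspace, so every element of $L^{p'}(\Cl_T)$ has this form.

Given $\psi\in L^2_{\mathbb A}(s,T;L^{p'}(\Cl))$, represent $-h_x-\int_s^T\psi\,dr$ in this way and put $\phi(t)=\mathbb E_t(-h_x-\int_t^T\psi\,dr)$. Then $(\phi,\Phi)$ is the unique solution on $[s,T]$ of $d\phi=\psi\,dt+\Phi\,dW$, $\phi(T)=-h_x$. By \eqref{bg}, the map $\psi\mapsto-(D_x^*\phi+\sigma_x^*\Phi-L_x)$ has Lipschitz constant at most $K\sqrt{T-s}$ on $L^2_{\mathbb A}(s,T;L^{p'}(\Cl))$, with $K$ independent of the terminal value. It is a contraction when $T-s$ is small, and finitely many such steps cover $[0,T]$.
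\end{proof}

The second-order equation need not have a transposition solution (Example \ref{ex2}). However, it served only to evaluate $\mathcal B$, and one can work with $\mathcal B$ directly, in the spirit of \cite{DM,FHT}. For $t<T$ and $v\in L^p(\Cl_t)$, let $y^\eps_{t,v}$ solve \eqref{test} with $a=0$ and $b=\chi_{[t,t+\eps]}v$. Put
\[
\mathcal P(t,v)=\limsup_{\eps\to0}\eps^{-1}\mathcal B(y^\eps_{t,v}).
\]
By Lemma \ref{calc}(i), $|\mathcal P(t,v)|\le K\|v\|_p^2$.

\begin{thm}\label{free}
Let $p\in[2,\infty)$, let Assumption \ref{A} hold, and let $(\bar x,\bar u)$ be an optimal pair. Then, for every $\tau\in[0,T)$ and every continuous adapted $u:[\tau,T]\to U$,
\[
\delta\Ham(t,u(t))+\tfrac12\mathcal P\big(t,\delta\sigma(t,u(t))\big)\le0\qquad\text{for a.e. }t\in[\tau,T].
\]
\end{thm}
\begin{proof}
Let $t\in(\tau,T)$ be a Lebesgue point of both $\delta\Ham(\cdot,u(\cdot))$ and the bounded function $\delta\sigma(\cdot,u(\cdot))$, and put $v=\delta\sigma(t,u(t))$. Take $u^\eps$ from \eqref{spike}, so that $\int_0^T\|\delta^\eps\sigma-\chi v\|_p^2\,ds=o(\eps)$. The bounds \eqref{ab} do not involve $(P,Q)$, and they give
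\[
\int_0^T\|a\|_p\,ds=O(\eps),\qquad\int_0^T\|b-\chi v\|_p^2\,ds=o(\eps).
\]
By Lemma \ref{calc}(i), $\sup_s\|\xi(s)-y^\eps_{t,v}(s)\|_p=o(\sqrt\eps)$, and so $\mathcal B(\xi)=\mathcal B(y^\eps_{t,v})+o(\eps)$. As in Step 2 above, $\int_0^T\delta^\eps\Ham\,ds=\eps\,\delta\Ham(t,u(t))+o(\eps)$. Now \eqref{cost} and optimality yield $\eps\,\delta\Ham(t,u(t))+\frac12\mathcal B(y^\eps_{t,v})\le o(\eps)$. Divide by $\eps$ and take the upper limit.
\end{proof}

We end with the examples that justify our reading of \eqref{adj2}. In both, $p=2$, $U=\mathbb CI$, $x_0=0$, $D=G=0$ and $\bar u=0$. We write $\nu=\nu(u)=\sin\operatorname{Re}m(u)$. In both, $\bar x=0$ and $\phi=\Phi=0$.

\begin{exam}[The position of $\Upsilon$]\label{ex1}
The equation printed in \cite{WW1} has $\sigma_x^*\Upsilon P\sigma_x+\sigma_x^*\Upsilon Q$ where \eqref{adj2} has $\sigma_x^*P\sigma_x+\sigma_x^*Q\Upsilon$. The difference produces two additional integrals in the duality formula for $P$ in \cite{WW1}, which are omitted in the next step of that proof. Take
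\[
F=x+\nu I,\qquad h=\tfrac12\|x\|_2^2,\qquad L=-\tfrac12\ip{\Upsilon x}x-\big(\tfrac12+T-t\big)\nu^2 .
\]
All trajectories lie in one ball. To meet Assumption \ref{A}, multiply the two quadratic forms in $x$ by a smooth compactly supported function of $\|x\|_2^2$ that equals $1$ on this ball.

Since $m(x(t))=0$, the It\^o isometry gives $\|x(T)\|_2^2=\int_0^T(\|x\|_2^2+\nu^2)\,dt$. The odd part of the state is $x_o(t)=\int_0^t(x_e+\nu I)\,dW$, so $\|x_o(t)\|_2^2\ge\int_0^t\nu^2\,ds$. As $\|x\|_2^2-\ip{\Upsilon x}x=2\|x_o\|_2^2$, we obtain
\[
\mathcal J(u)=\int_0^T\big\{\|x_o\|_2^2-(T-t)\nu^2\big\}\,dt\ge0=\mathcal J(0).
\]
Thus $\bar u=0$ is optimal. Here $\sigma_x=\mathrm{Id}$ and $\Ham_{xx}=\Upsilon$. For the constant pair $(P,Q)=(-\mathrm{Id},0)$ the printed drift vanishes and the terminal condition holds, so this pair solves the printed equation. Yet $S(t,u)=-(T-t)\nu(u)^2$, which is negative whenever $t<T$ and $\nu(u)\ne0$.
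\end{exam}

\begin{exam}[The notion of solution]\label{ex2}
Take $F=\nu I$, $L=0$ and $h(x)=\exp(-\frac12|m(x)|^2)$. Then $m(x(T))=0$ for every control, so every control is optimal. Both versions of the second-order equation reduce to $dP=Q\,dW$ with $P(T)y=m(y)I$. The constant pair $(P(T),0)$ satisfies this literally, and $P(T)$ leaves every $L^2(\Cl_t)$ invariant. Yet it gives $S(t,u)=-\frac12\nu(u)^2$. The relaxed transposition identity \cite[(1.7)]{WW2}, with zero inhomogeneous terms, forces the same value $\ip{P(t)I}I=1$, so that weaker notion does not suffice either.

In this example no transposition solution exists. Indeed, $\mathcal B(y)=|m(y(T))|^2$. Taking $a=\chi_{[t,t+\eps]}I$ and $b=0$ in \eqref{dual}, dividing by $\eps^2$ and letting $\eps\to0$ would give $\ip{P(t)I}I=1$ a.e., contrary to Theorem \ref{main}. Theorem \ref{free} still applies, with $\mathcal P=0$. The underlying effect is familiar from mean-field control \cite{BDL}: a stochastic integral has mean zero, so second derivatives with respect to the mean do not enter the maximum condition.
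\end{exam}

\end{document}
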